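# The Worst-Case Size of a Local Parametric Belief Model

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the memory needed by the Dirichlet cloud radial basis function (DC-RBF) model, which Cheng, Jamshidi and Powell use in optimal learning as a compact substitute for the history of observations. The model stores one regression for each cloud of measurements. We show that $N\ge M$ measurements of $M$ alternatives create at most $4\sqrt{MN\ell}$ clouds, where $\ell=\log(eN/M)$. When $M$ exceeds a constant multiple of $\ell^3$, an adversarial example in dimension $O(\log N)$ attains this bound within a factor $O(\ell^4)$. In this range the worst-case size of the model is essentially the geometric mean of the lookup table and the full history. With an unrestricted budget and dimension $O(M)$, the number of clouds can be exponential in $M$. On a fixed, sufficiently long interval with arbitrarily fine discretization, its worst-case order is exactly $N^{1/3}$. After adding one alternative and choosing the prior adversarially, the hierarchical knowledge gradient policy produces each of our examples with positive probability.

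**Keywords** Optimal learning · Local parametric model · Sequential clustering · Lower bounds

## 1 Introduction

We consider the storage required to learn an unknown function from $N$ sequential measurements of $M$ alternatives. A lookup table with independent beliefs has $M$ entries, and the history has $N$. Cheng, Jamshidi and Powell [4] seek a smaller representation through the DC-RBF model of [9]. A measurement joins the nearest cloud if its center is within a threshold distance $D_T$, and otherwise opens a new cloud. Each cloud carries a regression and each prediction sums over all clouds, so the number of clouds $N_c$ governs both storage and evaluation time.

Compactness is a main motivation of [4], but that paper gives no bound on $N_c$. One would expect $N_c$ to be at most a packing number of the domain, and certainly at most $M$. Both bounds hold if the centers never move. In DC-RBF the centers are running means, so a cloud can drift away and leave room for another. We show that both bounds then fail, and we determine what can be guaranteed in their place.

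The knowledge gradient has been developed for correlated lookup tables [7], hierarchical aggregation [12] and kernel regression [2]. In those models the structure is specified before sampling begins. In [4] it is built from the decisions of the policy. These are adaptive and far from independent, which makes arbitrary measurement orders the relevant setting for a guarantee.

The cloud rule itself has a long history. Sequential running means go back to [11], which also considers opening and merging clusters by thresholds. The version with fixed centers is the leader algorithm [8], and versions with moving centers are known as leader-follower clustering [5]. Similar thresholds appear in resource-allocating networks [14] and DP-means [10].

The closest earlier phenomenon is category proliferation in adaptive resonance networks [13, 3], where drifting prototypes also cause new categories to open, under a different update rule. Lower bounds for adversarial orders are known for cluster recovery [1] and for online clustering with bounded diameters [6]. The exponential bound of [16] concerns the number of iterations of batch $k$-means. We know of no earlier worst-case bounds on the number of clusters opened by the running-mean threshold rule, beyond the trivial $N_c\le N$.

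This paper makes four contributions.

1. We prove $N_c\le4\sqrt{MN\ell}$ for $N\ge M$ in every dimension, where $\ell=\log(eN/M)$. For $M\ge C\ell^3$ we match this within a factor $O(\ell^4)$ in dimension $O(\log N)$, with all alternatives inside a single ball of radius $D_T$.
2. With an unrestricted budget and large $M$, we obtain $2^{M/6}$ clouds in dimension $O(M)$, and $M^{2-o(1)}$ clouds already in $\mathbb R^5$.
3. For arbitrarily fine discretizations of a fixed cube in $\mathbb R^d$ of side at least $4D_T$, we place the worst-case order between $N^{d/(d+2)}$ and $N^{d/(d+1)}$. The lower bound is sharp for $d=1$.
4. We show that the hierarchical policy HKG-RBF of [4] follows any prescribed finite sequence with positive probability, given one extra alternative and a suitable prior. Our lower bounds therefore limit any almost sure guarantee for that policy that holds for all priors.

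Section 2 states the model, and Section 3 proves the upper bound. Section 4 develops the main construction, which Section 5 applies to finite sets of alternatives. Section 6 treats the cube, Section 7 treats the policy, and Section 8 concludes. Supporting lemmas are proved in Appendix A.

## 2 Model

Let $\mathcal X\subset\mathbb R^d$ be a finite set of alternatives, and let $x^0,\dots,x^{N-1}\in\mathcal X$ be the measurement decisions. Cloud $i$ has a center $c_i$ and a count $k_i$. Initially there are no clouds.

Suppose $x$ is measured. If no center is within Euclidean distance $D_T$ of $x$, a cloud is *opened* with center $x$ and count 1. Otherwise a nearest cloud $I$ *absorbs* $x$:

$$
c_I\leftarrow c_I+\frac{x-c_I}{k_I+1},\qquad k_I\leftarrow k_I+1. \tag{1}
$$

This is the rule of [4, Section 4.1]. The comparison with $D_T$ is printed there in the reverse direction, an evident misprint. We read the divisor in its equation (14) as the count including the new point, as the Welford recursion used there requires.

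The clouds depend only on the decisions, so observed values play no role until Section 7. Our upper bounds allow any tie-breaking rule, and our examples do not rely on ties. Clouds are never deleted, so an example may use fewer than $N$ measurements.

Let $K(M,N)$ be the largest possible $N_c$ over all dimensions, all sets of at most $M$ alternatives and all sequences of length $N$. By scaling, it does not depend on $D_T$. Logarithms are natural, and constants are absolute unless a subscript shows otherwise.

## 3 An Upper Bound on the Number of Clouds

Two centers can approach each other only by accumulating measurements. Lemma 1 shows that, at all times,

$$
k_ik_j\|c_i-c_j\|^2>D_T^2\qquad(i\ne j). \tag{2}
$$

We combine this with a classification of the clouds by their last measurement.

**Theorem 1** *Let $N\ge M$ and $\ell=\log(eN/M)$. Then $K(M,N)\le4\sqrt{MN\ell}$.*

*Proof* Fix a real $k\ge1$, and call a cloud light if its final count is at most $k$. At most $N/k$ clouds are not light.

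Fix an alternative $x$. List the light clouds whose last measurement is $x$, in the order of these last measurements. Let $r_1,\dots,r_J$ be the final distances of their centers from $x$. All are at most $D_T$.

When cloud $j\ge2$ receives its last measurement, cloud $j-1$ is already in its final position. That measurement therefore does not open a cloud, and cloud $j$ is within $r_{j-1}$ of $x$ just before absorbing it. By (1), $r_j\le(1-1/k)r_{j-1}$. If $J\ge2$, then (2) gives

$$
D_T/k<r_{J-1}+r_J\le2D_Te^{-(J-2)/k}.
$$

Hence $J\le2+k\log(2k)$. Summing over $x$,

$$
N_c\le2M+Mk\log(2k)+N/k.
$$

Take $k=\sqrt{N/(M\ell)}$. Then $k\ge1$ and $\log(2k)\le\ell$, so $N_c\le2M+2\sqrt{MN\ell}\le4\sqrt{MN\ell}$. ∎

## 4 Constructing Many Clouds

We first find many positions at which a cloud can be held without disturbing older clouds. We then show how to carry a new cloud to each position.

### 4.1 Record Systems

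Let $Y$ be a finite subset of the closed unit ball, and let $1/\epsilon\ge2$ be an integer. An *$(r,\epsilon)$-record system* on $Y$ is a finite sequence of pairs $(p_t,S_t)$ with the following properties. The set $S_t\subseteq Y$ has at most $r$ elements. The point $p_t$ is a convex combination of $S_t$ whose weights are positive integer multiples of $\epsilon$. Finally,

$$
\|y-p_s\|^2\ge\|y-p_t\|^2+\epsilon\qquad\text{for all }s<t\text{ and }y\in S_t. \tag{3}
$$

Thus $p_t$ is closer than every earlier point to each of the points that it averages.

A record system can be exponentially longer than $|Y|$. Let $e_0,\dots,e_m$ be orthonormal, and put

$$
Y_m=\{e_0,\pm e_1,\dots,\pm e_m\},\qquad \epsilon=\frac1{16m^22^m}.
$$

Each of the $2^m$ odd integers $t\in(-2^m,2^m)$ has a unique expansion $t=\sum_{j=1}^m\delta_j2^{j-1}$ with $\delta_j=\pm1$. Define

$$
S_t=\{e_0,\delta_1e_1,\dots,\delta_me_m\},\qquad p_t=\alpha_0e_0+\sum_{j=1}^m\alpha_j\delta_je_j,
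$$

where

$$
\alpha_0=\frac12+\epsilon t,\qquad \alpha_j=\frac1{2m}+\epsilon\left(t-(m+1)\delta_j2^{j-1}\right). \tag{4}
$$

Lemma 2 shows that this is an $(m+1,\epsilon)$-record system and that $\|p_t-e_0/2\|\le m^{-1/2}$. We call it the *binary system*.

### 4.2 Lowering a Cloud into Place

We add one coordinate, called the height. Each cloud is opened at height 1 and lowered to height 0, where the finished clouds lie. To keep the next measurement away from the finished clouds, we take it slightly above half the current height.

For $n\ge64$, put $\eta=1/(10\log n)$. Lemma 3 provides heights $z_1,\dots,z_{2n}\in[-1/4,1]$ that take only $O(\log^2n)$ distinct values. Their running means $u_k=(z_1+\dots+z_k)/k$ satisfy $u_1=1$, $u_{2n}=0$, and

$$
z_{k+1}>0,\quad |z_{k+1}-u_k|\le\tfrac12,\quad (z_{k+1}-u_k)^2\le z_{k+1}^2-\eta/k\qquad(1\le k<n), \tag{5}
$$

$$
|z_{k+1}|<2/\sqrt n,\quad |u_k|<2/\sqrt n\qquad(n\le k<2n). \tag{6}
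$$

The margin $\eta/k$ will pay for the horizontal fluctuation of the center.

**Proposition 1** *Suppose $Y\subset\mathbb R^d$ carries an $(r,\epsilon)$-record system of length $J$, and let $\gamma=\log(r/\epsilon)$. There is a set of $O(|Y|\gamma^2)$ alternatives in $\mathbb R^{d+1}$, contained in a ball of radius $D_T$, on which $O(Jr\gamma/\epsilon)$ measurements create $J$ clouds.*

*Proof* Take $D_T=3/4$, $n=10^5r\lceil\gamma\rceil/\epsilon$ and $\kappa=\sqrt{\eta/(8r)}$. Then $\kappa<1/30$ and $\log n\le14\lceil\gamma\rceil$, so

$$
\kappa^2\epsilon n=\frac{10^5\lceil\gamma\rceil}{80\log n}>17. \tag{7}
$$

The alternatives are the points $(\kappa y,z_k)$ with $y\in Y$ and $k\le2n$. There are $O(|Y|\gamma^2)$ of them, all within $3/4$ of $(0,3/8)$.

Assume that the existing centers are exactly $(\kappa p_s,0)$ for $s<t$. We give $2n$ measurements that add the center $(\kappa p_t,0)$ and touch no other cloud.

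First we order the horizontal coordinates, using a standard device from apportionment. Write $p_t=\sum_{y\in S_t}n_yy/(2n)$ with positive integers $n_y$ summing to $2n$. Take $n_y$ copies of $y$, give the $i$th copy the key $i/n_y$, and sort all copies by key to obtain $y_1,\dots,y_{2n}$. Let $\bar y_k$ be the running mean.

If $y_k$ has key $\tau$, the first $k$ terms contain $\tau n_y-f_y$ copies of $y$, where $0\le f_y\le1$. Therefore $k(\bar y_k-p_t)=-\sum_yf_y(y-p_t)$, which has norm at most $2r$. All these points lie in the unit ball, so

$$
\|y-\bar y_k\|^2\le\|y-p_t\|^2+8r/k\qquad(y\in S_t). \tag{8}
$$

Now measure $(\kappa y_k,z_k)$ for $k=1,\dots,2n$. The first point has height $1>D_T$ and opens a cloud. Suppose this cloud has received the first $k$ points. For every $s<t$, its squared distance to the next point satisfies

$$
\begin{aligned}
\kappa^2\|y_{k+1}-\bar y_k\|^2+(z_{k+1}-u_k)^2
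&\le\kappa^2\|y_{k+1}-p_t\|^2+\eta/k+(z_{k+1}-u_k)^2\\
&<\kappa^2\|y_{k+1}-p_t\|^2+z_{k+1}^2+17/n\\
&<\kappa^2\|y_{k+1}-p_s\|^2+z_{k+1}^2 .
\end{aligned}
$$

The first line uses (8), the second uses (5) or (6), and the third uses (3) and (7). The last expression is the squared distance to the old center $s$. The left side is also at most $4\kappa^2+1/4<D_T^2$. Hence the new cloud absorbs the point.

After $2n$ measurements its center is $(\kappa p_t,0)$. Induction on $t$ completes the proof. ∎

Among any three of these alternatives, two differ in height by at most $5/8$ and so lie within $D_T$ of each other. With fixed centers, the same set could never produce more than two clouds.

## 5 Lower Bounds for a Finite Set of Alternatives

### 5.1 A Matching Lower Bound

**Theorem 2** *There is a constant $C$ such that, whenever $N\ge M\ge C\ell^3$ with $\ell=\log(eN/M)$,*

$$
K(M,N)\ge\frac{\sqrt{MN}}{C\ell^{7/2}}.
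$$

*The example has dimension $O(\log N)$, and its alternatives lie in one ball of radius $D_T$.*

*Proof* We use $Q$ copies of the binary system, with $m$ and $Q$ chosen below. By comparing volumes, a maximal 3-separated subset of the ball of radius 6 in $\mathbb R^q$ has at least $2^q$ points. Take $q=\lceil\log_2Q\rceil$, and let $W$ consist of $Q$ such points.

For each $w\in W$, map the binary system into the unit ball by $y\mapsto(w,y)/7$, and concatenate the resulting sequences. Within a copy, the gap in (3) is at least $\epsilon/49$. Between copies it is at least $(9-4)/49$. We obtain an $(m+1,\epsilon/49)$-record system of length $Q2^m$ on $Q(2m+1)$ points.

Here $\gamma=O(m)$. For some constant $C_1$, Proposition 1 creates $Q2^m$ clouds with at most $C_1Qm^3$ alternatives and at most $C_1Qm^44^m$ measurements.

Let $m$ be the least positive integer with $m4^m\ge N/M$. Then $m4^m\le8N/M$ and $m\le\ell$. Take $C=16C_1$ and $Q=\lfloor M/(8C_1m^3)\rfloor$. The hypothesis gives $Q\ge M/(Cm^3)\ge1$. The construction uses at most $M$ alternatives and $N$ measurements, and

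$$
Q2^m\ge\frac M{Cm^3}\sqrt{\frac N{Mm}}\ge\frac{\sqrt{MN}}{C\ell^{7/2}}.
$$

The dimension is $q+m+2=O(\log N)$. ∎

### 5.2 Unrestricted Budgets

The clouds can outnumber the alternatives even when the dimension is fixed.

**Theorem 3** *Fix $d\ge3$. For all large $M$, some finite sequence on at most $M$ alternatives in $\mathbb R^d$ creates at least $C_d^{-1}(M/\log^2M)^{\lfloor(d-1)/2\rfloor}$ clouds.*

*Proof* Let $m=\lfloor(d-1)/2\rfloor$. For each integer $B\ge2$, Lemma 4 gives an $(m,(mB^m)^{-3})$-record system of length $B^m$ on $mB$ points of $\mathbb R^{2m}$. Proposition 1 turns it into $B^m$ clouds on $O_d(B\log^2B)$ alternatives in $\mathbb R^{2m+1}$. Take $B$ to be the integer part of a sufficiently small multiple of $M/\log^2M$. ∎

Proposition 1 places a full set of heights above every point of $Y$. If measurements are plentiful, heights above a single point suffice. This gives exponential growth.

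**Theorem 4** *For all large $M$, some finite sequence on at most $M$ alternatives in dimension $\lceil M/6\rceil+2$ creates at least $2^{M/6}$ clouds.*

*Proof* Let $P$ be a set of finished centers. Call a step from a point $q$ to a point $q'$, using a set $S$ of alternatives, *legal* if $q'$ is a rational convex combination of $S$ and

$$
\max\{\|q-x\|,\|q'-x\|\}<\min\{D_T,\operatorname{dist}(x,P)\}\qquad\text{for all }x\in S. \tag{9}
$$

By Lemma 5, a path of legal steps that starts at an alternative farther than $D_T$ from $P$ can be followed by a new cloud to any accuracy, without touching $P$.

*The alternatives.* Take the binary system with $m=\lceil M/6\rceil$, a unit vector $v$ orthogonal to $Y_m$, and $D_T=2$. Put $z_i=\frac1{10}(\frac9{10})^i$ for $0\le i\le L$, where $L$ is the least index with $z_L^2<\epsilon$. Put $z_{L+1}=0$. Define

$$
\bar p=\frac{e_0}2,\qquad a_0=\frac{99}{200}\Big(e_0+\frac v{10}\Big),\qquad a_i=\bar p+\Big(\frac32\Big)^i(a_0-\bar p)\quad(1\le i\le10).
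$$

The alternatives are $Y_m$, the points $e_0+z_iv$ and the points $a_i$. Since $\log2/\log(100/81)<3.3$, their number is at most $5.3m+O(\log m)\le M$.

*The path.* Fix $t$. Write $p=p_t$ and $P=\{p_s:s<t\}$, and let $\alpha_j$ be the weights (4). For $0\le z\le1/10$, let $S(z)$ be $S_t$ with $e_0$ replaced by $e_0+zv$, and set

$$
q(z)=p+z^2(p-e_0)+\beta zv,\qquad \beta=(1+z^2)\alpha_0-z^2.
$$

This is the convex combination of $S(z)$ with weight $\beta$ on $e_0+zv$ and weights $(1+z^2)\alpha_j$ on the other points. The weights are rational when $z$ is. We claim that, for large $m$, the path

$$
a_{10}\to\dots\to a_0\to q(z_0)\to\dots\to q(z_{L+1})=p
$$

is legal, where the step into $a_i$ uses $\{a_i\}$ and the step into $q(z_i)$ uses $S(z_i)$.

*Legality.* Below, $o(1)$ refers to $m\to\infty$, uniformly in $t$ and in the heights. Lemma 2 gives $\|p-\bar p\|=o(1)$, and hence $\beta=(1-z^2)/2+o(1)$.

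Put $\Delta(q,x)=\|q-x\|^2-\|p-x\|^2$. For $x$ in any $S(z)$, property (3) gives $\operatorname{dist}(x,P)^2\ge\|p-x\|^2+\epsilon$. Also $\|p-x\|^2+\epsilon\le5/4+o(1)<D_T^2$. For such $x$, condition (9) therefore holds if $\Delta<\epsilon$ at both ends of the step.

For $0<z\le1/10$,

$$
\frac{\|q(z)-p\|^2}{z^2}=\frac{z^2+(1-z^2)^2}4+o(1)\le\frac14+o(1).
$$

Moreover $\|p-e_0\|^2=1/4+o(1)$, and $(p-e_0)\cdot(y-p)=1/4+o(1)$ for $y\in S_t\setminus\{e_0\}$. Expanding $\Delta(q,x)=\|q-p\|^2-2(q-p)\cdot(x-p)$, we obtain for these $y$ and for $0\le z'\le z$

$$
\frac{\Delta(q(z),y)}{z^2}\le-\frac14+o(1),\qquad
\frac{\Delta(q(z),e_0+z'v)}{z^2}\le\frac34-\frac{99}{100}\cdot\frac{z'}z+o(1).
$$

For large $m$ it follows that

$$
\Delta(q(z),x)\le-z^2/10\ \text{ for }x\in S(z)\cup S(9z/10),\qquad \Delta(q(z),x)\le z^2\ \text{ for }x\in S(0).
$$

Since $z_L^2<\epsilon$ and $\Delta(p,x)=0$, every step $q(z_i)\to q(z_{i+1})$ is legal.

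Next, $\|q(z_0)-a_0\|=o(1)$. Thus $\Delta(a_0,x)\le-1/1000+o(1)<0$ for $x\in S(z_0)$, and the step $a_0\to q(z_0)$ is legal.

Finally, $\|a_{i+1}-a_i\|=\|a_i-\bar p\|/2<1$ for $i\le9$, while $\operatorname{dist}(a_i,P)\ge\|a_i-\bar p\|-m^{-1/2}$. So the first ten steps are legal. Since $\|a_{10}-\bar p\|>2.8$, the starting point is farther than $D_T$ from $P$.

*Placing all the clouds.* Over all $t$, we have checked finitely many strict inequalities. They remain true if every point of $P$ is displaced by at most some $\delta>0$. Applying Lemma 5 for each $t$ in turn, we place a new center within $\delta$ of $p_t$. This creates $2^m$ clouds. ∎

## 6 Fine Discretizations of a Cube

The experiments in [4] discretize a low-dimensional box, often with far more alternatives than measurements. For this regime, let $K_d(\Lambda,N)$ be the largest number of clouds created by $N$ points of a cube of side $\Lambda D_T$ in $\mathbb R^d$. Fixed centers would give $O_d(\Lambda^d)$ clouds for every $N$.

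**Theorem 5** *For $\Lambda\ge4$ and $N\ge\Lambda^d$,*

$$
C_d^{-1}(\Lambda^2N)^{d/(d+2)}\le K_d(\Lambda,N)\le C_d(\Lambda N)^{d/(d+1)}.
$$

*The lower bound can be achieved with distinct points. For $d=1$ it is sharp, since $K_1(\Lambda,N)\le1+(12\Lambda^2N)^{1/3}$.*

*Proof* We begin with the lower bound. Take $D_T=3/4$, so that the cube is $[0,L]^d$ with $L=3\Lambda/4\ge3$. Let $n\ge64$. Consider the points of the lattice $(6/\sqrt n)\mathbb Z^d$ in $[0,L]^{d-1}\times[1/4,L-1]$. There are at least $(\Lambda\sqrt n/32)^d$ of them. Process them in nondecreasing order of the last coordinate.

For a lattice point $p$, measure $p+z_ke_d$ for $k=1,\dots,2n$, where $e_d$ is the last coordinate vector and $z_k$ are the heights of Section 4.2. Assume that the old centers are the lattice points already processed. The first measurement is at distance at least 1 from them, so it opens a cloud.

After $k$ measurements, the new center is at distance $|z_{k+1}-u_k|\le1/2$ from the next point. If $k<n$, every old center is at distance at least $z_{k+1}$, which is larger by (5). If $k\ge n$, then (6) puts every old center at distance greater than $4/\sqrt n$ and the new center at distance less than $4/\sqrt n$. So the new cloud receives all $2n$ points and ends at $p$.

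Within the budget this opens at least $\min\{(\Lambda\sqrt n/32)^d,\,N/(2n)\}$ clouds. The choice $n=64\lceil(N/\Lambda^d)^{2/(d+2)}\rceil$ gives the lower bound. All comparisons are strict, so a small perturbation inside the cube makes the points distinct without changing any assignment.

For the upper bound, (2) shows that the centers with count at most $k$ are more than $D_T/k$ apart. Comparing volumes gives $N_c\le O_d((\Lambda k)^d)+N/k$ for $k\ge1$. Take $k=(N/\Lambda^d)^{1/(d+1)}$.

Now let $d=1$. Let $g_1,\dots,g_J$ be the gaps between consecutive centers, where $J=N_c-1$, and put

$$
\Psi=\prod_ik_i\prod_jg_j^2 .
$$

After the first measurement, $\Psi=1$. An absorption moves a center less than halfway toward a neighbor, so it preserves the order and shrinks at most one gap. By Lemma 1 it does not decrease $\Psi$.

An opening either adds an outer gap larger than $D_T$, or splits a gap into parts $g',g''>D_T$. Since $g'g''/(g'+g'')>D_T/2$, it multiplies $\Psi$ by at least $D_T^2/4$. For $J\ge1$, the inequality of arithmetic and geometric means gives

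$$
(D_T^2/4)^J\le\Psi\le N\,(N/J)^J\,(\Lambda D_T/J)^{2J}.
$$

Thus $J^3\le4\Lambda^2N\cdot N^{1/J}$. Either $J^3\le N$, or $N^{1/J}\le J^{3/J}\le3$. In both cases $J^3\le12\Lambda^2N$. ∎

## 7 Measurement Sequences of the HKG-RBF Policy

One might hope that the knowledge gradient never chooses such sequences. We show that no finite sequence can be excluded without restricting the prior.

We recall the policy from [4, Sections 5 and 6]. Level $g=0$ is a lookup table with independent normal priors. The finitely many levels $g\ge1$ are DC-RBF models. Measuring $x$ returns $\mu_x$ plus independent normal noise of variance $\lambda_x>0$. At time $n$, level $g$ has an estimate $\theta_x^{g,n}$ and a variance $(\sigma_x^{g,n})^2$. It receives the weight

$$
w_x^{g,n}\propto\Big((\sigma_x^{g,n})^2+(\theta_x^{g,n}-\theta_x^{0,n})^2\Big)^{-1},\qquad\sum_gw_x^{g,n}=1. \tag{10}
$$

For a candidate measurement $x$, each level supplies intercepts $a_{x'}^{g,n}(x)$ and slopes $b_{x'}^{g,n}(x)$. Their averages with weights $w_{x'}^{g,n}$ form vectors $a$ and $b$. The policy maximizes

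$$
\nu_x^n=\mathbb E\max_{x'}(a_{x'}+b_{x'}Z)-\max_{x'}a_{x'},\qquad Z\sim\mathcal N(0,1). \tag{11}
$$

This is the quantity computed by equation (7) of [4] and used in its convergence proof. At the base level,

$$
a_{x'}^{0,n}(x)=\theta_{x'}^{0,n},\qquad b_{x'}^{0,n}(x)=\tilde\sigma_x^n\mathbf 1\{x'=x\},\qquad \tilde\sigma_x^n=\frac{(\sigma_x^{0,n})^2}{\sqrt{\lambda_x+(\sigma_x^{0,n})^2}}.
$$

We give the coefficients of each new cloud a fixed proper normal prior. For clouds with degenerate empirical width, we allow any convention that depends only on the measured locations and keeps the basis functions well defined. Equations (12)–(18) of [4] then have the following consequence, which is all that we use about the levels $g\ge1$. Along a fixed sequence of decisions, the variances and slopes are finite constants. The estimates and intercepts are affine functions of the observations and do not involve the prior means of the table.

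**Theorem 6** *Let $x^0,\dots,x^{N-1}$ be any sequence in a finite set $\mathcal X$, and add one alternative $x^*\notin\mathcal X$. Fix the DC-RBF levels, the noise variances, positive finite prior variances for the table on $\mathcal X$, and $\delta>0$. There are prior means for the table and a prior variance for $x^*$ such that:*

*(i) for every truth $\mu$, the policy (11) makes the decisions $x^0,\dots,x^{N-1}$ with positive probability;*

*(ii) if these decisions are distinct, then for some $\mu$ this probability is at least $1-\delta$.*

*Proof* The idea is to store in each table entry the time at which that alternative should next be measured.

Along the prescribed sequence, the numbers $\tilde\sigma_x^n$ for $x\in\mathcal X$ and $n<N$ are positive constants. Choose $G>1$ larger than all their ratios. Choose the prior variance of $x^*$ so that $\tilde\sigma_{x^*}^n$ is positive and smaller than all of them.

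Let $\omega$ list the prior means of the table and the $N$ observations. Each table entry is a linear function of $\omega$. Let $\tau_n(x)$ be the least $i\ge n$ with $x^i=x$, or $N$ if there is none. There is an $\bar\omega$ for which, at every time $n$,

$$
\theta_{x^*}^{0,n}=0,\qquad\theta_x^{0,n}=-G^{\tau_n(x)}\quad(x\in\mathcal X).
$$

Indeed, only the entry of $x^n$ changes between times $n$ and $n+1$, and a suitable observation moves it to any value.

At $\bar\omega$, the entry of $x^*$ is strictly largest. For $n<N$, consider the standardized gaps

$$
\zeta_x^n=\frac{\big|\theta_x^{0,n}-\max_{x'\ne x}\theta_{x'}^{0,n}\big|}{\tilde\sigma_x^n}.
$$

The numerator is $G^n$ for $x^n$ and $x^*$, and at least $G^{n+1}$ for all other alternatives. Hence $x^n$ is the unique minimizer of $\zeta_x^n$.

These strict inequalities survive a small perturbation of $\bar\omega$. For $g\ge1$, the linear part of $\theta_x^{g,n}-\theta_x^{0,n}$ is a nonzero form in $\omega$, because its coefficient on the prior mean of $x$ is nonzero. Perturb $\bar\omega$ so that none of these finitely many forms vanishes there. From now on, $\zeta_x^n$ is evaluated at the perturbed point.

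Fix $H>0$ and take $\omega=T\bar\omega+e$, where $e$ is zero on the prior means and has entries in $[-H,H]$ on the observations. As $T\to\infty$, equation (10) gives $w_x^{g,n}=O(T^{-2})$ for $g\ge1$. Consequently, for a candidate measurement $x$,

$$
a_{x'}=T\theta_{x'}^{0,n}(\bar\omega)+O(1),\qquad b_{x'}=\tilde\sigma_x^n\mathbf 1\{x'=x\}+O(T^{-2}).
$$

These estimates are uniform in $e$, with constants depending on the fixed data.

For large $T$ the largest intercept is $a_{x^*}$. Then $\nu_x^n$ lies between the maximum and the sum, over $x'\ne x^*$, of

$$
\mathbb E\big(a_{x'}-a_{x^*}+(b_{x'}-b_{x^*})Z\big)^+ .
$$

We use the normal tail estimate $\log\mathbb E(Z-z)^+\sim-z^2/2$ as $z\to\infty$, which also underlies the analysis of sampling rates in [15]. It gives

$$
T^{-2}\log\nu_x^n\longrightarrow-\tfrac12(\zeta_x^n)^2,
$$

uniformly in $e$. So for large $T$, the unique maximizer of $\nu_x^n$ is $x^n$, for all $n<N$ and all admissible $e$.

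Fix such a $T$, and use the prior means in $T\bar\omega$. By induction on $n$, the policy follows the prescribed sequence as long as each observation is within $H$ of its entry in $T\bar\omega$. This has positive probability for every $\mu$, which proves (i).

For (ii), choose $H$ in advance so that all $N$ noise terms lie in $[-H,H]$ with probability at least $1-\delta$. Then let $\mu_{x^n}$ be the entry of $T\bar\omega$ for the observation at $x^n$. ∎

**Corollary 1** *Fix a DC-RBF level of the policy (11). With one additional alternative and a suitable prior, that level reaches each lower bound of Theorems 2–4 with positive probability, under every truth. For a suitable prior and truth, it reaches the lower bound of Theorem 5 with probability at least $1-\delta$.*

*Proof* Scale the example to the threshold of that level and apply Theorem 6. For Theorem 5, use the example with distinct points. ∎

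## 8 Conclusion

We have shown how far the compactness of DC-RBF can be turned into a guarantee. For $N\ge M\ge C\ell^3$, the best bound that holds in all dimensions and for all measurement orders is $\sqrt{MN}$, up to powers of $\ell$. A level of HKG-RBF whose threshold is large enough to cover the whole domain with one ball can hold many more regressions than the lookup table has entries.

The growth comes entirely from using moving centers in the assignment. It disappears if measurements are assigned by distance to the point at which each cloud was opened, as in the leader algorithm [8]. Those points are more than $D_T$ apart, so $N_c$ is then at most the packing number of $\mathcal X$. The running mean can still serve as the center of the basis function.

Our results have several limitations. They concern the worst case: the priors in Theorem 6 are adversarial, and the probability in part (i) may be very small. They do not describe typical behavior under the diffuse prior used in the experiments of [4], and Theorem 6 does not cover the single-level policy. The exact exponent in Theorem 5 remains open for $d\ge2$. We also do not know whether one fixed finite set of alternatives can produce arbitrarily many clouds.

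## A Proofs

**Lemma 1** *Suppose a cloud with count $k$ absorbs a point and its center moves from $c$ to $c'$. For every other center $p$, we have $(k+1)\|c'-p\|^2\ge k\|c-p\|^2$. Consequently (2) holds at all times.*

*Proof* Let $x$ be the absorbed point and $s=1/(k+1)$. Since $\|x-p\|\ge\|x-c\|$,

$$
\|c'-p\|^2=(1-s)\|c-p\|^2+s\|x-p\|^2-s(1-s)\|x-c\|^2\ge(1-s)\|c-p\|^2 .
$$

So the left side of (2) never decreases. It exceeds $D_T^2$ when the younger of the two clouds is opened. ∎

**Lemma 2** *For every $m\ge1$, the binary system is an $(m+1,\epsilon)$-record system, and $\|p_t-e_0/2\|\le m^{-1/2}$.*

*Proof* Put $J=2^m$, $\xi_0=t$ and $\xi_j=t-(m+1)\delta_j2^{j-1}$. Then $\sum_{j=0}^m\xi_j=0$ and $\epsilon|\xi_j|\le2m\epsilon J=1/(8m)$. The weights (4) are therefore positive integer multiples of $\epsilon$ that sum to one, with $3/(8m)\le\alpha_j\le5/(8m)$ for $j\ge1$. It follows that

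$$
\|p_t-e_0/2\|^2\le\frac1{64m^2}+\frac{25}{64m}\le\frac1m .
$$

We have $\sum_{j\ge1}\xi_j=-t$ and $\sum_{j\ge0}\xi_j^2=(m+1)^2\sum_{j=1}^m4^{j-1}-(m+1)t^2$. Hence, for a number $A$ independent of $t$,

$$
\|p_t\|^2=A+2\epsilon t-F(t),\qquad F(t)=\epsilon\Big(1+\frac1m\Big)t+\epsilon^2(m+1)t^2 .
$$

Since $2\epsilon(m+1)J\le1/(4m)$, we have $\epsilon\le F'\le3\epsilon$ on $[-J,J]$. In particular, $\big|\|p_s\|^2-\|p_t\|^2\big|\le2\epsilon J=1/(8m^2)$.

Let $s<t$ and $y\in S_t$. Then

$$
\|y-p_s\|^2-\|y-p_t\|^2=\|p_s\|^2-\|p_t\|^2+2y\cdot(p_t-p_s). \tag{12}
$$

If $y\in S_s$, then $y\cdot(p_t-p_s)=\epsilon(t-s)$, and (12) equals $F(t)-F(s)\ge\epsilon$. Otherwise $-y\in S_s$, so $y\cdot(p_t-p_s)\ge3/(4m)$. Then (12) is at least $3/(2m)-1/(8m^2)\ge\epsilon$. ∎

**Lemma 3** *Let $n\ge64$ and $\eta=1/(10\log n)$. There are $z_1,\dots,z_{2n}\in[-1/4,1]$, taking $O(\log^2n)$ distinct values, whose running means satisfy $u_1=1$, $u_{2n}=0$, (5) and (6).*

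*Proof* Put $z_1=1$. For $1\le k<n$, let $z_{k+1}$ be the integer power of $1+\eta$ that lies in $[(1+\eta)u_k/2,\,(1+\eta)^2u_k/2)$. Then

$$
u_k/2<z_{k+1}<(1+3\eta)u_k/2<u_k .
$$

So the means are positive and decreasing, and $|z_{k+1}-u_k|\le1/2$.

The lower inequality gives $u_{k+1}\ge u_k(k+\frac12)/(k+1)$, and hence $(k+1)u_{k+1}^2\ge ku_k^2\ge1$. Therefore

$$
z_{k+1}^2-(z_{k+1}-u_k)^2=2u_kz_{k+1}-u_k^2\ge\eta u_k^2\ge\eta/k,
$$

which proves (5). The heights chosen so far are powers of $1+\eta$ in $[1/(2\sqrt n),1]$, and there are $O(\log^2n)$ such powers.

The upper inequality gives $u_{k+1}\le u_k\big(1-\frac{1-3\eta}{2(k+1)}\big)$. Thus

$$
u_n^2\le\exp\big(-(1-3\eta)(\log n-1)\big)\le e^{1.3}/n<4/n .
$$

Put $z_{n+1}=\dots=z_{2n}=-u_n$. The means then decrease from $u_n$ to $u_{2n}=0$, which proves (6). ∎

**Lemma 4** *Let $m\ge1$ and $B\ge2$ be integers, $J=B^m$ and $\epsilon=(mJ)^{-3}$. Some set of $mB$ unit vectors in $\mathbb R^{2m}$ carries an $(m,\epsilon)$-record system of length $J$.*

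*Proof* Take $m$ mutually orthogonal planes. In plane $j$, for $0\le j<m$, let $y_{j,0},\dots,y_{j,B-1}$ be equally spaced on the unit circle. For $0\le t<J$ with base-$B$ digits $b_j$, put

$$
\xi_j=t-mb_jB^j,\qquad S_t=\{y_{j,b_j}:0\le j<m\},\qquad p_t=\sum_j\Big(\frac1m+\epsilon\xi_j\Big)y_{j,b_j}.
$$

Since $\sum_j\xi_j=0$ and $|\xi_j|\le mJ$, the weights are positive integer multiples of $\epsilon$ that sum to one. Also $\|p_t\|^2=1/m+\epsilon^2\sum_j\xi_j^2$ lies in $[1/m,\,1/m+\epsilon]$.

By the identity (12), it suffices to show that $y\cdot(p_t-p_s)\ge\epsilon$ for $s<t$ and $y=y_{j,b_j}\in S_t$. If $s$ and $t$ have the same $j$th digit, this inner product equals $\epsilon(t-s)$. Otherwise it is at least

$$
\frac{1-\cos(2\pi/B)}m-2\epsilon mJ\ge\frac8{mB^2}-\frac2{m^2J^2}\ge\epsilon .\qquad∎
$$

**Lemma 5** *Let $P$ be the set of existing centers, and let $q_0$ be an alternative with $\operatorname{dist}(q_0,P)>D_T$. Suppose the steps $q_0\to q_1\to\dots\to q_L$ are legal in the sense of (9). For every $\delta>0$, some finite sequence of measurements opens one cloud, touches no other, and leaves the new center within $\delta$ of $q_L$.*

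*Proof* We show by induction that the new center can be brought arbitrarily close to $q_i$ with an arbitrarily large count. For $i=0$, measure $q_0$ repeatedly.

Suppose the step $q_i\to q_{i+1}$ uses $S$. Let $U$ be the intersection, over $x\in S$, of the open balls with center $x$ and radius $\min\{D_T,\operatorname{dist}(x,P)\}$. While the new center is in $U$, its cloud absorbs every measurement from $S$. The set $U$ is open and convex, and it contains $q_i$ and $q_{i+1}$. It therefore contains the $2\rho$-neighborhood of the segment between them, for some $\rho>0$.

Choose a block of $b$ points of $S$, with repetitions, whose mean is $q_{i+1}$. Start with the center within $\rho$ of $q_i$ and with count greater than $bD_T/\rho$, and repeat the block.

After each complete block, the center is a convex combination of its starting position and $q_{i+1}$, so it is within $\rho$ of the segment. During a block it moves by less than $\rho$, by (1). Hence it never leaves $U$. As the number of blocks grows, the center tends to $q_{i+1}$ and the count tends to infinity. ∎
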